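# How Many Summaries of the Past Can a Context Hold? Efficient Estimation for a Single Time-Series without a Sequential Donsker Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In an adaptive trial on one patient, the context that predicts the next outcome may summarize the entire past. We ask how many real-valued summaries a context can contain before efficient estimation of the average context-specific mean becomes impossible. We answer this for the Highly Adaptive Lasso (HAL) outcome model, with no assumption on how contexts evolve, and with any fixed number of further covariates recorded to finite precision. With one real-valued summary, every online one-step estimator is inefficient in the worst case, and the HAL-based targeted estimator can be inconsistent. Nevertheless, we construct an estimator that is efficient uniformly over all context processes, with a remainder of order $N^{-3/5}$ up to logarithms. It requires two readings of the outcome per time point, or a known outcome variance; with one unrestricted reading, no efficient estimator exists. With two real-valued summaries, no number of readings suffices. In that case we find the exact first-order minimax excess risk under fixed randomization. It is attained by an estimator that ignores the contexts, even when the outcome regression is known up to one scalar.

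*Keywords:* Time-Series, Context-specific parameter, Highly Adaptive Lasso, Martingale process, Minimax efficiency.

## 1 Introduction

Mobile health studies follow one person over many decision points. At each point, treatment is randomized given a context, which often includes running summaries such as an accumulated dose or the current estimate of the treatment effect. These summaries are computed from earlier treatments and outcomes. The contexts of a single time-series can therefore record the noise that an estimator needs to average out.

Van der Laan and Malenica (2018) and Malenica, Bibaut and van der Laan (2021) developed targeted maximum likelihood estimators (TMLE) for the time average of context-specific means. Their model leaves the covariate process unrestricted, and the second article explicitly allows a summary of the whole past to be appended to the context. Its analysis rests on a Donsker condition for sequential bracketing entropy. It leaves open the HAL class with continuous contexts, although this class yields efficient estimators in every dimension for independent data (van der Laan, 2017). We ask a question that does not refer to a particular estimator: how many real-valued summaries can be appended before efficiency is out of reach?

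Earlier work on such problems takes one of two routes. The first restricts the data process, through mixing (Bibaut et al., 2021), bounded conditional densities (Block et al., 2024), or stability of the design (Shen et al., 2026). The second fits the outcome regression at each time from the past alone (van der Laan and Lendle, 2014), which costs the regret of an online learner (Lee and Ma, 2024). Neither covers the HAL class with unrestricted contexts. The class contains thresholds, which cannot be learned online (Littlestone, 1988) and obey no uniform martingale law of large numbers (Rakhlin et al., 2015; Ben-Eliezer and Yogev, 2020; Alon et al., 2021). A recent preprint (arXiv:2612.49703) also asks what arbitrary estimators can recover when such laws fail, for a different target, the average conditional probability of a set. As for lower bounds, those of Robins and Ritov (1997) and Mou et al. (2022) concern independent data and require an outcome model that is large relative to the sample size.

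We make two contributions. First, we show that one real-valued summary can be accommodated, provided the square of the outcome mean has an unbiased estimator. To our knowledge, this is the first uniform efficiency result under unrestricted contexts for a model that cannot be learned online. It rests on a splitting lemma: the difference of two step functions is the sum of two sequences, each predictable from one of the functions and a short code. Second, we show that this is the limit. Some condition on the outcome is necessary, and a second summary makes the outcome model useless to first order in the minimax sense.

Section 2 formulates the problem and shows how the existing estimators fail. Section 3 defines the new estimator, and Section 4 establishes its efficiency. Section 5 gives the lower bounds, and Section 6 concludes. Longer proofs are in the appendix.

## 2 Statistical Formulation of the Problem

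### 2.1 Data and Likelihood

At each time $t=1,\dots,N$ we observe a context $C_o(t)$, then a treatment $A(t)\in\{0,1\}$, and then $m\ge1$ readings $Y_1(t),\dots,Y_m(t)\in[0,1]$ of the outcome, with average $Y(t)$. Let $\mathcal G_t$ be the $\sigma$-field generated by everything observed before $A(t)$. The context is

$$C_o(t)=(X(t),W(t))\in[0,1]^r\times\Gamma^k,$$

where $\Gamma\subset[0,1]$ is a known grid containing $0$ and $1$, with at most $N^b$ points. The numbers $r,k,b$ are fixed. The $r$ coordinates of $X(t)$ are the real-valued summaries, and $W(t)$ collects covariates that are discrete or recorded to finite precision.

The likelihood has three factors at time $t$.

1. The conditional law of $C_o(t)$ given the past is unknown and unrestricted.
2. A known design supplies a $\mathcal G_t$-measurable recommended treatment $d_t$, such as the current estimate of the optimal one, and the probability $g_t=P(A(t)=d_t\mid\mathcal G_t)$.
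3. Given $\mathcal G_t$ and $A(t)$, the readings are independent draws from an unknown law $q_y(\cdot\mid C_o(t),A(t))$, common across time, with mean $\bar Q_0(C_o(t),A(t))$.

The case $m=1$ is the setting of Malenica et al. (2021). We impose the following throughout.

**Assumption 1 (Strong positivity).** *For some $\delta>0$, $g_t\ge\delta$ for all $t$.*

We call the design *static* if $d_t\equiv1$ and $g_t\equiv g\in(0,1)$, and then write $\kappa=(1-g)/g$.

### 2.2 Statistical Model

Fix $M\ge1$. The HAL class $\bar{\mathcal Q}_M$ consists of the $[0,1]$-valued functions

$$\bar Q(z)=\int\mathbb I(z\ge u)\,d\nu(u),\qquad z=(x,w,a)\in[0,1]^{r+k+1},$$

where the inequality is coordinatewise and $\nu$ is a signed measure of total variation at most $M$. The model $\mathcal M(r,m)$ contains every law of Section 2.1 with $\bar Q_0\in\bar{\mathcal Q}_M$. Our positive result uses one further condition.

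**Assumption 2 (Estimable squared mean).** *A known function $U(t)\in[-1,1]$ of the record at time $t$ satisfies*

$$E[U(t)\mid\mathcal G_t,A(t)=d_t]=\bar Q_0(C_o(t),d_t)^2.$$

For $m\ge2$ this always holds, with $U(t)=Y_1(t)Y_2(t)$. For $m=1$ it holds if the conditional variance $\sigma^2$ under the recommended treatment is known, with $U(t)=Y(t)^2-\sigma^2$.

### 2.3 Target Parameter and Efficiency

For a function $f$, write $f_t=f(C_o(t),d_t)$. The target is the average context-specific mean

$$\bar\Psi(\bar Q_0)=\frac1N\sum_{t=1}^N\bar Q_{0,t}.$$

Let $H_t=\mathbb I(A(t)=d_t)/g_t$ and $\xi_t=H_t-1$. Given $\mathcal G_t$, the variable $\xi_t$ has mean zero and variance $(1-g_t)/g_t$. The one-step estimator based on $f$ is

$$T_N(f)=\frac1N\sum_{t=1}^N\{f_t+H_t(Y(t)-f_t)\},$$

and for any $f,f'$,

$$T_N(f)-T_N(f')=-\frac1N\sum_{t=1}^N\xi_t(f_t-f'_t).\tag{1}$$

For an arbitrary estimator $\hat\Psi_N$, define the remainder $M_{2,N}=\hat\Psi_N-T_N(\bar Q_0)$. Then

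$$\hat\Psi_N-\bar\Psi(\bar Q_0)=M_{1,N}+M_{2,N},\qquad M_{1,N}=\frac1N\sum_{t=1}^NH_t(Y(t)-\bar Q_{0,t}).$$

The term $M_{1,N}$ is the average of the context-specific canonical gradients. As in Malenica et al. (2021), we call an estimator *efficient* if $M_{2,N}=o_P(N^{-1/2})$. We call it *uniformly efficient* if this holds uniformly over the model.

### 2.4 Failure of the Existing Estimators

An *online one-step estimator* is $T_N$ with $f_t$ replaced by a bounded $\mathcal G_t$-measurable forecast. The *HAL-TMLE* minimizes the empirical squared error or quasi-log-likelihood loss over $\bar{\mathcal Q}_M$, applies the targeting step, and plugs the result into $\bar\Psi$.

**Proposition 1.** *Let $r=1$ and $k=0$, and let the design be static.*

*(a) For every $m$, $N$ and online one-step estimator, there is a law satisfying Assumption 2 with $N\,EM_{2,N}^2\ge\kappa/16$.*

*(b) For $m=1$, there is a law satisfying Assumption 2 under which the target equals $1/2$ and the HAL-TMLE converges in probability to $1/2+(1-g)/4$.*

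Here the class has $L_2$ bracketing entropy $O(1/\epsilon)$ under every probability measure, including the empirical measure of the contexts. Part (b) shows that such a bound does not control the martingale process. Brackets chosen for the empirical measure depend on future contexts, and so are not adapted.

## 3 The Screened HAL Estimator

We keep only those fits that pass a family of martingale tests, where the tests applied to a fit depend on its own knots. Choosing a fit through residual tests follows Davies and Kovac (2001). Indexing predictable sequences by a short list of times follows Ben-David et al. (2009).

In this section $r=1$. Put $V(t)=(W(t),d_t)\in\Gamma^{k+1}$ and

$$K=\lceil N^{1/5}\rceil,\qquad\rho=N^{3/5}(\log N)^{3k+8}.$$

### 3.1 Candidate Fits

A *candidate* is a function

$$f(x,v)=\frac MK\sum_{i=1}^K\sigma_i\,\mathbb I(x\ge\theta_i)\,\mathbb I(v\ge\omega_i),$$

with $\sigma_i\in\{-1,0,1\}$, $\theta_i\in[0,1]$ and $\omega_i\in\Gamma^{k+1}$. We identify it with this list of parameters, and set $\theta_0=0$.

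### 3.2 Splitting the Difference of Two Candidates

A *code* is a list $\gamma=(t_i,o_i,\varsigma_i,v_i)_{i=0}^{2K}$ with

$$t_i\in\{1,\dots,N+1\},\quad o_i\in\{*,0,1,\dots,K\},\quad\varsigma_i\in\{-1,0,1\},\quad v_i\in\Gamma^{k+1}.$$

The intended reading is as follows. The knots of two candidates cut the line into cells, and $t_i$ is the time of the first visit to cell $i$. The entry $o_i$ says which of one's own knots is the left end of that cell, with $*$ marking a knot of the other candidate. The definitions below apply to every code, whether or not it has such a reading.

Define indices $l_t,u_t$. If $t=t_i$ for some $i$, both equal the least such $i$. Otherwise,

$$l_t=\max\{i:t_i<t,\ X(t_i)\le X(t)\},\qquad u_t=\min\{i:t_i<t,\ X(t_i)>X(t)\}.$$

If exactly one of these sets is empty, both indices take the value given by the other. If both are empty, both indices are $0$. Set

$$B_t(\gamma)=\mathbb I(o_{u_t}\ne*).$$

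Given a candidate $f$, let $\phi_t(f,\gamma)=0$ when $B_t(\gamma)=0$. When $B_t(\gamma)=1$, let

$$\phi_t(f,\gamma)=\frac MK\sum_{i=1}^{j_t}\varsigma_i\,\mathbb I(V(t)\ge v_i),\qquad j_t=\begin{cases}u_t&\text{if }X(t)\ge\theta_{o_{u_t}},\\ l_t&\text{otherwise.}\end{cases}$$

For fixed $f$ and $\gamma$, both $B_t$ and $\phi_t$ are $\mathcal G_t$-measurable, and $|\phi_t|\le2M$. Note that $B_t$ does not depend on $f$.

**Lemma 1 (Splitting).** *For all candidates $f,f'$ and every realization of the data, there are codes $\gamma,\gamma'$ such that, with $h=f-f'$, for all $t\le N$,*

$$B_t(\gamma)+B_t(\gamma')=1,\qquad\phi_t(f,\gamma)=B_t(\gamma)h_t,\qquad\phi_t(f',\gamma')=B_t(\gamma')h_t.$$

*Proof.* Order the $2K$ terms of $h$ by their knots $\tau_1\le\dots\le\tau_{2K}$, and put $\tau_0=0$. Let $\varsigma_i$ and $v_i$ be the sign and grid point of the $i$th term; $\varsigma_0,v_0$ are arbitrary. With $\iota_t=\max\{i:\tau_i\le X(t)\}$,

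$$h_t=\frac MK\sum_{i=1}^{\iota_t}\varsigma_i\,\mathbb I(V(t)\ge v_i).$$

Let $t_i$ be the first $t$ with $\iota_t=i$, or $N+1$ if there is none. Both codes use these $t_i,\varsigma_i,v_i$.

In $\gamma$, put $o_0=0$. For $i\ge1$, let $o_i$ be the index of the $i$th term within $f$ if it comes from $f$, and $*$ otherwise. In $\gamma'$, put $o_0=*$ and do the same for $f'$. The two codes give the same $l_t,u_t$, so $B_t(\gamma)+B_t(\gamma')=1$. The code with $B_t=1$ compares $X(t)$ with $\tau_{u_t}$.

It remains to show that $j_t=\iota_t$ for that code. This is clear if $t$ is a first visit. Otherwise $t_{\iota_t}<t$. Each previously visited cell $i<\iota_t$ has $X(t_i)<X(t)$, and each previously visited cell $i>\iota_t$ has $X(t_i)>X(t)$. Hence $l_t\le u_t$ and $\iota_t\in\{l_t,u_t\}$. Finally, $\iota_t\ge u_t$ exactly when $X(t)\ge\tau_{u_t}$. ∎

### 3.3 Definition of the Estimator

Let $S_t(f)=U(t)-2Y(t)f_t+f_t^2$. A candidate $f$ *passes* if, for every code $\gamma$, with $B_t=B_t(\gamma)$ and $\phi_t=\phi_t(f,\gamma)$,

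$$\Big|\sum_tH_t\phi_t(Y(t)-f_t)\Big|\le\frac18\sum_t\phi_t^2+\rho,\tag{T1}$$

$$\Big|\sum_tH_tB_tS_t(f)\Big|\le\rho,\tag{T2}$$

$$\Big|\sum_t\xi_t\phi_t^2\Big|\le\rho,\tag{T3}$$

$$\Big|\sum_t\xi_t\phi_t\Big|\le N^{-1/5}\Big(\sum_t\phi_t^2+\rho\Big).\tag{T4}$$

Test (T2) is two-sided, so it also rejects a fit whose residuals are too small.

Let $\hat f$ be a passing candidate, or $0$ if there is none. The *screened HAL estimator* is $\hat\Psi_N=T_N(\hat f)$. A knot matters only through its comparisons with the observed $X(t)$. It therefore suffices to search over knots in $\{X(1),\dots,X(N),1\}$ in a fixed order, which makes the choice measurable.

For $r=0$ we use the same definition with $X(t)\equiv0$ and all $\theta_i=0$, and omit (T2).

## 4 Asymptotic Normality of the Screened Estimator

### 4.1 Negligibility of the Remainder

**Theorem 1 (Uniform efficiency with one summary).** *Suppose that $r=0$, or that $r=1$ and Assumption 2 holds. There is $N_0=N_0(M,k,b,\delta)$ such that, for $N\ge N_0$, every design, every context process and every $\bar Q_0\in\bar{\mathcal Q}_M$, the screened HAL estimator satisfies*

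$$P\Big(|M_{2,N}|>17\,N^{-3/5}(\log N)^{3k+8}\Big)\le N^{-2}.$$

The proof first shows that one fixed approximation of $\bar Q_0$ passes with high probability. This takes a union bound over codes, but none over knots. It then shows, deterministically, that any two passing candidates give nearly the same estimate.

### 4.2 Asymptotic Normality Theorem

**Corollary 1.** *In the setting of Theorem 1, suppose that*

$$\frac1N\sum_{t=1}^N\mathrm{Var}\big(H_t(Y(t)-\bar Q_{0,t})\mid\mathcal G_t\big)\xrightarrow{P}\sigma_0^2\in(0,\infty).$$

*Then $\sqrt N(\hat\Psi_N-\bar\Psi(\bar Q_0))\xrightarrow{d}\mathcal N(0,\sigma_0^2)$, and $\hat\sigma_N^2=N^{-1}\sum_tH_t^2(Y(t)-\hat f_t)^2$ converges in probability to $\sigma_0^2$.*

*Proof.* The martingale $NM_{1,N}$ has bounded increments, so the first claim follows from the martingale central limit theorem (Brown, 1971) and Theorem 1. Inequalities (2) and (4) in the appendix give $N^{-1}\sum_t(\hat f_t-\bar Q_{0,t})^2=o_P(1)$. We may thus replace $\hat f$ by $\bar Q_0$ in $\hat\sigma_N^2$, and conclude by the law of large numbers for bounded martingale differences. ∎

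In particular, the Wald interval based on $\hat\sigma_N$ has asymptotically nominal coverage.

## 5 Limits of Efficient Estimation

### 5.1 Non-existence of Efficient Estimators

**Theorem 2.** *Let the design satisfy $\delta\le g_t\le1-\delta$. Suppose that $r=1$ and $m=1$, or that $r\ge2$. For every sequence of estimators there is a law in $\mathcal M(r,m)$, not depending on $N$, under which the sequence is not efficient. This law can be taken to have binary readings and $1/4\le\bar Q_0\le3/4$.*

Theorems 1 and 2 together answer the question of the title.

**Corollary 2.** *If $\delta\le g_t\le1-\delta$, a uniformly efficient estimator exists on $\mathcal M(r,m)$ if and only if $r=0$, or $r=1$ and $m\ge2$.*

### 5.2 The Exact Loss with Two Summaries

We measure the loss by the minimax excess risk

$$\mathcal E_N=\inf_{\hat\Psi_N}\ \sup_{P\in\mathcal M(r,m)}N\Big\{E_P\big(\hat\Psi_N-\bar\Psi(\bar Q_0)\big)^2-E_PM_{1,N}^2\Big\}.$$

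**Theorem 3.** *Let $r\ge2$ and $m\ge1$, and let the design be static with $1/2\le g<1$. For a constant $C_g$ depending only on $g$,*

$$\frac{1-g}{4g}-\frac{C_g}{\sqrt N}\le\mathcal E_N\le\frac{1-g}{4g}.$$

*The upper bound is achieved by $T_N(1/2)$, with no restriction on $\bar Q_0$. The lower bound holds even if $\bar Q_0$ is known to lie in the family*

$$\bar Q_\theta(x,w,a)=\mathbb I(x_1\ge1-\theta,\ x_2\ge\theta,\ a\ge1),\qquad\theta\in[0,1].$$

Each $\bar Q_\theta$ is a single HAL basis function. The condition $g\ge1/2$ says that the recommended treatment is at least as likely as the other, as it is in the designs of Malenica et al. (2021). Robins and Ritov (1997) found that inverse weighting cannot be uniformly improved when the regression is unrestricted. In a single time-series, the same happens with two summaries and one unknown parameter.

## 6 Conclusions

The law of the contexts does not appear in the canonical gradient, but the freedom allowed to it decides whether efficient estimators exist. Online learnability does not locate the boundary. The HAL class fails to be learnable online with one real-valued summary as well as with two, yet only the first case admits an efficient estimator. The difference is geometric. On a line, each new context needs to be compared with only one unknown knot, whereas in the plane one context can probe two knots at once.

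Our results have limits. The screened estimator is defined by an exhaustive search, and we do not give a polynomial-time algorithm. We do not claim that the exponent $3/5$ is optimal. The lower bounds use contexts of exponentially fine resolution, and the case $r=0$ of Theorem 1 shows that polynomial resolution would not suffice. Finally, the exact constant is proved for static designs, and its least favorable laws have deterministic outcomes. Theorem 2 covers adaptive designs and noisy outcomes, but gives no constant.

## 7 Appendix

### 7.1 Proof of Theorem 1

Constants $C$ depend only on $M,k,b,\delta$, and $N$ is large.

**Step 1: a fixed approximation.** We use the following theorem of Aistleitner and Dick (2014). For every Borel probability measure on $[0,1]^p$ and every $n\ge1$, there are $n$ points whose empirical distribution function is uniformly within $C_p(\log 2n)^{(3p+1)/2}/n$ of that of the measure.

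Write the measure of $\bar Q_0$ as $\nu^+-\nu^-$, and let $K_\pm=\lfloor K\|\nu^\pm\|/M\rfloor$, so that $K_++K_-\le K$. When $K_\pm\ge1$, apply the theorem to the normalization of $\nu^\pm$, with $p=k+2$ and $n=K_\pm$. Give each point mass $\pm M/K$. Round the last $k+1$ coordinates of each point up to $\Gamma$, which changes no value on the grid. This yields a nonrandom candidate $f^\circ$ with

$$|f^\circ_t-\bar Q_{0,t}|\le\eta:=CN^{-1/5}(\log N)^{(3k+7)/2}\quad\text{for all }t.\tag{2}$$

In particular, $N\eta^2=o(\rho)$.

**Step 2: $f^\circ$ passes.** Let $\Lambda$ be the logarithm of the number of codes plus $3\log N$. Then $\Lambda\le CN^{1/5}\log N$.

Fix a code. Given $\mathcal G_t$, the summands in (T1), (T2) and (T3) for $f^\circ$ have means

$$\phi_t(\bar Q_{0,t}-f^\circ_t),\qquad B_t(\bar Q_{0,t}-f_t^\circ)^2,\qquad0,$$

respectively. The second expression uses Assumption 2. The first is at most $\phi_t^2/8+2\eta^2$ in absolute value, and the second is at most $\eta^2$. All summands are bounded by $C$. By Azuma's inequality, each of the three centered sums is at most $C\sqrt{N\Lambda}=o(\rho)$ in absolute value, except with probability $2e^{-\Lambda}$. This gives (T1)–(T3).

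Given $\mathcal G_t$, the variable $\xi_t$ is centered and lies in an interval of length at most $1/\delta$. By Hoeffding's lemma, for every real $\lambda$,

$$E\exp\Big(\lambda\sum_t\xi_t\phi_t-\frac{\lambda^2}{8\delta^2}\sum_t\phi_t^2\Big)\le1.$$

Take $\lambda=\pm8\delta^2N^{-1/5}$. Except with probability $2e^{-\Lambda}$,

$$\Big|\sum_t\xi_t\phi_t\Big|\le N^{-1/5}\sum_t\phi_t^2+\frac{\Lambda N^{1/5}}{8\delta^2}.$$

The last term is $o(N^{-1/5}\rho)$, which gives (T4).

A union bound over codes shows that $f^\circ$ passes except with probability $8N^{-3}$. Also, by (2) and Azuma's inequality, except with probability $2N^{-3}$,

$$\Big|\sum_t\xi_t(f_t^\circ-\bar Q_{0,t})\Big|\le C\eta\sqrt{N\log N}\le N^{-1/5}\rho.\tag{3}$$

**Step 3: passing candidates agree.** Let $f$ and $f'$ pass, and put $h=f-f'$. We claim that

$$\sum_th_t^2\le14\rho,\qquad\Big|\sum_t\xi_th_t\Big|\le16N^{-1/5}\rho.\tag{4}$$

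Let $r=1$. Take $\gamma,\gamma'$ from Lemma 1, and write $\phi_t=B_t(\gamma)h_t$ and $\phi'_t=B_t(\gamma')h_t$. Direct expansion gives

$$S_t(f')-S_t(f)=h_t^2+2h_t(Y(t)-f_t).$$

Multiply by $H_tB_t(\gamma)$ and sum. Since $B_t(\gamma)$ does not depend on the candidate, (T2) with the code $\gamma$ applies to both $f$ and $f'$. Therefore

$$2\rho\ge\sum_tH_t\phi_t^2+2\sum_tH_t\phi_t(Y(t)-f_t)\ge\Big(\sum_t\phi_t^2-\rho\Big)-\Big(\frac14\sum_t\phi_t^2+2\rho\Big),$$

where the second inequality uses (T3) and (T1) for $f$. Hence $\sum_t\phi_t^2\le7\rho$.

Likewise, $S_t(f)-S_t(f')=h_t^2-2h_t(Y(t)-f'_t)$. The same argument with $\gamma'$, now using (T3) and (T1) for $f'$, gives $\sum_t\phi_t'^2\le7\rho$. We have $h_t=\phi_t+\phi'_t$ and $\phi_t\phi'_t=0$, which proves the first part of (4). The second follows by adding (T4) for $(f,\gamma)$ and for $(f',\gamma')$.

If $r=0$, all knots are zero. Setting every $o_i=0$ in $\gamma$ then gives $\phi_t(f,\gamma)=\phi_t(f',\gamma)=h_t$. Subtracting the sums in (T1) for the two candidates gives $\sum_tH_th_t^2\le\frac14\sum_th_t^2+2\rho$. By (T3), $\sum_th_t^2\le4\rho$, and (T4) completes the proof of (4).

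**Step 4: conclusion.** With probability at least $1-10N^{-3}\ge1-N^{-2}$, the candidate $f^\circ$ passes and (3) holds. Then $\hat f$ also passes. By (1), (3) and (4),

$$N|M_{2,N}|\le\Big|\sum_t\xi_t(\hat f_t-f^\circ_t)\Big|+\Big|\sum_t\xi_t(f^\circ_t-\bar Q_{0,t})\Big|\le17N^{-1/5}\rho.\qquad∎$$

### 7.2 Proof of Proposition 1

We use the standard bisection construction (Littlestone, 1988; Ben-Eliezer and Yogev, 2020). Given signs $s_1,s_2,\ldots\in\{-1,1\}$ that are not eventually constant, put

$$X(t)=\frac12-\sum_{u<t}2^{-u-1}s_u,\qquad\theta=\lim_{t\to\infty}X(t).\tag{5}$$

Then $s_t$ is the sign of $X(t)-\theta$. For independent fair signs, $\theta$ is uniform on $[0,1]$, and given $\theta$ the contexts are deterministic.

(a) Take independent fair signs, and binary readings with mean $\frac14+\frac12\mathbb I(x\ge\theta)$ under both treatments. This is a mixture over $\theta$ of laws in the model. The readings have known variance $3/16$, so Assumption 2 holds. Under the mixture, $\bar Q_{0,t}=\frac12+\frac14s_t$ with $s_t$ independent of $\mathcal G_t$. For forecasts $\mu_t$, identity (1) gives

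$$N^2EM_{2,N}^2=\kappa\sum_tE(\mu_t-\bar Q_{0,t})^2\ge\kappa N/16.$$

The same bound therefore holds for some $\theta$.

(b) Let $Y(t)=0$ if $A(t)=0$. If $A(t)=1$, let $Y(t)$ be $1/4$ or $3/4$ with equal probability. Then $\bar Q_0(x,a)=a/2$, and Assumption 2 holds with $U(t)=Y(t)^2-1/16$. Generate contexts by (5), with $s_t=-1$ exactly when $Y(t)=1/4$.

The function $a\{\frac14+\frac12\mathbb I(x\ge\theta)\}$ belongs to $\bar{\mathcal Q}_M$ and fits every outcome exactly. Every empirical risk minimizer $\bar Q_N$ therefore does so too, and targeting leaves it unchanged.

Along the times with $s_t=1$, the contexts decrease and the treatments are independent and identically distributed. At the treated ones, $\bar Q_N(X(t),1)=3/4$. These contexts divide the untreated contexts into runs, the longest of which has length $O_P(\log N)$. Since $\bar Q_N(\cdot,1)$ has variation at most $M$,

$$\sum_{t:A(t)=0}|\bar Q_N(X(t),1)-3/4|=O_P(\log N).$$

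Thus $\bar\Psi(\bar Q_N)\to g/2+3(1-g)/4$ in probability. ∎

### 7.3 Proof of Theorem 2

In each case we give two explanations of one law of the infinite observed series. Unused coordinates are set to zero.

**Case $r=1$, $m=1$.** The first explanation is the mixture in the proof of Proposition 1(a). In the second, $\bar Q_0\equiv1/2$ and $Y(t)$ is a fair coin. After $Y(t)$ is drawn, the context process sets $s_t=2Y(t)-1$ with probability $3/4$, takes the opposite sign otherwise, and follows (5). This replaces a mixture by its own forecasts, in the manner of Dawid (1984).

In both explanations, $(s_t,Y(t))$ is independent of $(\mathcal G_t,A(t))$ and has the same law. The observed laws therefore coincide. The two explanations assign $\bar Q_{0,t}$ the values $\frac12+\frac14s_t$ and $\frac12$. Put $\Delta_t=s_t$.

**Case $r\ge2$.** Generate $X_1(t)$ and the readings from the same mixture. After the readings, draw $s'_t$ independently from the conditional law of $s_t$ given those readings. Let $X_2(t)$ follow (5) with the signs $s'_t$.

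The triple formed by $s_t$, $s'_t$ and the readings is independent of $(\mathcal G_t,A(t))$, and its law is symmetric in $s_t$ and $s'_t$. Exchanging the roles of the two coordinates thus gives a second explanation of the same observed law. The two values of $\bar Q_{0,t}$ are $\frac12+\frac14s_t$ and $\frac12+\frac14s'_t$. Put $\Delta_t=s_t-s'_t$. Every vector of readings is possible under both signs, so $E\Delta_1^2>0$.

**Conclusion.** Suppose that $\hat\Psi_N$ is efficient under every law appearing in the two explanations. By dominated convergence, it is efficient under both mixtures. The signs are functions of the observed series, so both statements concern the same probability law. Subtracting them and using (1) gives

$$R_N:=N^{-1/2}\sum_{t\le N}\xi_t\Delta_t\xrightarrow{P}0.$$

The summands are bounded martingale differences. By Azuma's inequality $(R_N^2)$ is uniformly integrable, and so $ER_N^2\to0$. But $ER_N^2\ge\frac{\delta}{1-\delta}E\Delta_1^2>0$, a contradiction. ∎

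### 7.4 Proof of Theorem 3

**Upper bound.** For $T_N(1/2)$, identity (1) gives $NM_{2,N}=\sum_t\xi_t(\bar Q_{0,t}-1/2)$. This martingale is orthogonal to $NM_{1,N}$ and has second moment at most $\kappa N/4$.

**Reduction of the lower bound.** Draw $\theta$ uniformly and take $\bar Q_0=\bar Q_\theta$. The outcomes are deterministic, so $M_{1,N}=0$. A context with $(x_1,x_2)=(1-u,v)$ specifies a window $[u,v]$, and $\bar Q_{0,t}=(1+s_t)/2$, where $s_t=1$ if $\theta\in[u,v]$ and $s_t=-1$ otherwise. If $A(t)=1$, then $\xi_t=\kappa\le1$ and the outcome reveals $s_t$. If $A(t)=0$, then $\xi_t=-1$ and the outcome is zero.

We also give the estimator some signals, drawn using $\theta$ and the past. Let $\mathcal I_t$ be generated by the data and signals through time $t$. Each window will be a function of $\mathcal I_{t-1}$, and each treatment is drawn independently of everything before it. Given $\theta$, the data therefore have a law in the model.

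Put $Z_t=\sum_{j\le t}\xi_js_j$ and $e_t=Z_t-E[Z_t\mid\mathcal I_t]$. The quantity $N\bar\Psi(\bar Q_0)=NT_N(\bar Q_0)$ is a function of the data minus $Z_N/2$. Hence every estimator satisfies

$$N^2E(\hat\Psi_N-\bar\Psi(\bar Q_0))^2\ge\tfrac14Ee_N^2.$$

It suffices to arrange that $Ee_N^2\ge\kappa N-C\sqrt N$, with $C$ depending only on $g$.

**States.** The posterior will always be in one of two kinds of state.

- In a *single* state, $\theta$ is uniform on an interval and $e_t=0$.
- In a *split* state $(\alpha,\beta)$, we have $\alpha,\beta\ge1$, and $D=\alpha+\beta$ is an even integer. There are disjoint intervals $I_1,I_2$ and an index $J$ with $P(J=1)=\beta/D$, such that $\theta$ is uniform on $I_J$ given $J$. Moreover, $e_t=\alpha$ if $J=1$ and $e_t=-\beta$ if $J=2$.

The initial state is single.

**A step from a single state.** Take half of the interval as the window. If $A(t)=1$, the new state is single. If $A(t)=0$, then $e_t=-s_t$, and the two halves form the split state $(1,1)$.

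**A step from a split state.** Place one endpoint of the window in each interval, so that it covers the fraction $(\beta-\kappa)/(2\beta)$ of $I_1$ and the fraction $(\alpha+\kappa)/(2\alpha)$ of $I_2$. Both fractions lie in $[0,1]$. For $z=\pm1$, given $\mathcal I_{t-1}$,

$$P(J=1,s_t=z)=\frac{\beta-\kappa z}{2D},\qquad P(J=2,s_t=z)=\frac{\alpha+\kappa z}{2D}.\tag{6}$$

If $A(t)=1$, cut both intervals down to their parts with the observed sign, and set $(\alpha',\beta')=(\alpha+\kappa s_t,\ \beta-\kappa s_t)$.

If $A(t)=0$, reveal a pair of signs $(z_1,z_2)$. Here $z_J=s_t$, and the other sign is drawn given $(J,s_t)$ so that

$$P(J=1,z_1,z_2)=\frac{(1-\kappa z_1z_2)(\beta+z_2)}{4D},\qquad P(J=2,z_1,z_2)=\frac{(1-\kappa z_1z_2)(\alpha-z_1)}{4D}.$$

These numbers are nonnegative. Summing the first over $z_2$ and the second over $z_1$ recovers (6), so such a draw exists. Cut each $I_j$ down to its part with sign $z_j$, and set $(\alpha',\beta')=(\alpha-z_1,\ \beta+z_2)$.

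In both cases, $e_{t-1}+\xi_ts_t$ equals $\alpha'$ if $J=1$ and $-\beta'$ if $J=2$, and the posterior odds of $J=1$ are $\beta':\alpha'$. This variable therefore has posterior mean zero, and it is the new value of $e$. As $\xi_t$ is independent of $(e_{t-1},s_t)$, the second moment of $e$ increases by exactly $\kappa$. The sum $\alpha'+\beta'$ is even, and almost surely positive.

**Rounding.** Drop the primes. If $\alpha,\beta\ge1$, the step is complete. Otherwise exactly one of them is below $1$, say $\alpha$; the other case is symmetric. We then emit a signal with probability $1$ if $J=2$, and with probability $\alpha(D-1)/(D-\alpha)$ if $J=1$.

The signal has total probability $\alpha$, and given the signal $P(J=2)=1/D$. After recentering $e$, the state is $(1,D-1)$. Without the signal, $J=1$ is known and the state is single. The expected posterior variance falls from $\alpha(D-\alpha)$ to $\alpha(D-1)$, a loss of $\alpha(1-\alpha)$.

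**Bounding the losses.** Let $n_0$ and $n_1$ be the expected numbers of steps taken from a single state and from $(1,1)$, respectively. Let $L$ be the expected total loss from rounding. We have shown that

$$Ee_N^2\ge\kappa N-n_0-L.\tag{7}$$

Define $\Phi=1$ in a single state. Otherwise, including just before a rounding, let $\Phi=2\alpha\beta/D$, the posterior mean of $|e|$.

A step from a single state leaves $\Phi$ unchanged. A step from a split state preserves its expectation up to the rounding, because $|e_{t-1}|\ge1\ge|\xi_t|$ and $\xi_t$ is centered. A rounding raises its expectation by

$$(1-\alpha)(1-2\alpha/D)\ge0.\tag{8}$$

The expected total of the gains (8) is thus $E\Phi_N-1\le E|e_N|\le(EZ_N^2)^{1/2}\le\sqrt N$. This has four consequences.

- A step from $(1,1)$ is treated with probability $g$, and then causes a rounding with gain $\kappa^2$. So $g\kappa^2n_1\le\sqrt N$.
- A step from a single state leads to $(1,1)$ with probability $1-g$. So $(1-g)n_0\le n_1+1$.
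- A rounding with $D\ge4$ loses at most twice its gain (8). Such roundings contribute at most $2\sqrt N$ to $L$.
- A rounding with $D=2$ loses at most $1/4$, and leads to a single state or to $(1,1)$. Such roundings contribute at most $(n_0+n_1+1)/4$.

Hence $n_0+L\le C\sqrt N$, and (7) completes the proof. ∎
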